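# A Short Proof of Lower Semicontinuity Criteria for the KKT Point Set in Quadratic Programs Under Linear Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Tam and Yen proved that the Karush–Kuhn–Tucker point set of a quadratic program is lower semicontinuous under linear perturbations if the Slater condition holds, the set is finite and nonempty, and each of its points satisfies one of four conditions. We replace their four perturbation arguments by a single elementary one, which also makes their linear independence assumption unnecessary. A misprint in their statement is corrected, and a short proof of their necessary conditions is included.

*2020 Mathematics Subject Classification:* 90C20, 90C26, 90C31.

*Keywords:* Indefinite quadratic program, KKT point, lower semicontinuity, strict local solution, exact penalty.

## 1. Introduction

A nonconvex quadratic program may have Karush–Kuhn–Tucker (KKT) points that are not local solutions, and an arbitrarily small change of the data can destroy them. The persistence of such points has been studied through strong regularity by Robinson [9] and through degree theory by Gowda and Pang [7]. Tam and Yen [11] examined the lower semicontinuity of the KKT point set when all the data of a quadratic program vary. Lee, Tam and Yen [8] gave necessary conditions and sufficient conditions for the case where only the linear data vary.

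Our purpose is to simplify the proof of their sufficiency theorem [8, Theorem 2.2]. The original proof, the only one we know, constructs the perturbed KKT point separately in four cases. It uses a second-order sufficient condition with Robinson's stability theorem [10, Theorem 3.1], inversion of the Hessian and of a bordered Hessian, and existence and Lipschitz continuity theorems for linear complementarity problems with a P-matrix [3].

None of these is needed here. We multiply the stationarity equation by an invertible matrix that fixes the active constraint normals. This leaves the nearby KKT points of all nearby programs unchanged, and it turns the given point into a strict local solution. Minimization over a small ball then settles all the cases at once.

Fix a symmetric matrix $D\in R^{n\times n}$ and a matrix $A\in R^{m\times n}$. For parameters $c\in R^n$ and $b\in R^m$, the program under study is

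$$\text{Minimize}\quad f(x):=\tfrac12x^TDx+c^Tx\quad\text{subject to}\quad Ax\ge b. \tag{1}$$

Its KKT point set $S(c,b)$ consists of the $x$ that admit a multiplier $\lambda\in R^m$ with

$$Dx+c=A^T\lambda,\quad Ax\ge b,\quad \lambda\ge0,\quad \lambda^T(Ax-b)=0. \tag{2}$$

We write $\mathrm{loc}(c,b)$ for the set of local solutions of (1). Beyond linear algebra and compactness, we use only the first-order necessary condition: *every local solution of a program of the form (1) is a KKT point of that program* [3, p. 115].

As in [8], $S(\cdot)$ is *lower semicontinuous* (l.s.c.) at $(c,b)$ if $S(c,b)\neq\emptyset$ and every open set meeting $S(c,b)$ also meets $S(c',b')$ for all $(c',b')$ close enough to $(c,b)$.

Sec. 2 contains the proofs. It also shows that a fifth condition proposed in [8], whose usefulness was left open there, implies the first. Sec. 3 gives examples.

Norms are Euclidean, vector inequalities are componentwise, and $E$ is the identity matrix. An index set used as a subscript selects rows or components. For $I=\emptyset$, conditions on $A_Iv$ are vacuous, $\ker A_I=R^n$, and $\operatorname{im}A_I^T=\{0\}$.

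## 2. Main Results

Call the system $Ax\ge b$ *regular* if it satisfies the Slater condition, that is, $Au>b$ for some $u$. We begin with [8, Theorem 2.1]. The idea of passing to generic data comes from [8], but it is enough to vary $c$ and count points.

**Theorem 2.1** (Necessary conditions). *Lower semicontinuity of $S(\cdot)$ at $(c,b)$ implies that $Ax\ge b$ is regular and that $1\le |S(c,b)|\le2^m$.*

*Proof.* The set $S(c',b')$ is nonempty at and near $(c,b)$. Taking $b'>b$ gives regularity.

For each $c'$, the set $S(c',b)$ is covered by the $2^m$ sets

$$F_I(c')=\{z: A_Iz=b_I,\ Dz+c'\in\operatorname{im}A_I^T\},\qquad I\subset\{1,\dots,m\}.$$

Given $I$, suppose that there are $v\ne0$ and $w$ with $A_Iv=0$ and $Dv=A_I^Tw$, and fix such a pair. Any $z\in F_I(c')$ gives

$$0=v^T(Dz+c')=w^Tb_I+v^Tc',$$

so $F_I(c')$ is empty for $c'$ outside a fixed hyperplane. If there is no such pair, then $F_I(c')$ has at most one point, since the difference of two would supply a pair.

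Thus $|S(c',b)|\le2^m$ for a dense set of vectors $c'$. If $S(c,b)$ contained $2^m+1$ points, disjoint neighborhoods of them would all meet $S(c',b)$ for every $c'$ near $c$, a contradiction. ■

We turn to sufficiency. For a pair $(x,\lambda)$ satisfying (2), split the active indices into

$$K=\{i:A_ix=b_i,\ \lambda_i>0\},\qquad J=\{i:A_ix=b_i,\ \lambda_i=0\}.$$

**Theorem 2.2** (Sufficient conditions). *Let $Ax\ge b$ be regular and let $S(c,b)$ be finite and nonempty. Assume that each $x\in S(c,b)$ has a multiplier for which one of the following holds:*

(c0) *$v^TDv>0$ whenever $v\ne0$, $A_Kv=0$, $A_Jv\ge0$ and $Dv\in\operatorname{im}A_{K\cup J}^T$;*

(c1) *$x\in\mathrm{loc}(c,b)$;*

(c2) *$J=K=\emptyset$;*

(c3) *$J=\emptyset$ and $K\neq\emptyset$;*

(c4) *$J\neq\emptyset$, $K=\emptyset$, $D$ is invertible and $A_JD^{-1}A_J^T$ is positive definite.*

*Then $S(\cdot)$ is l.s.c. at $(c,b)$.*

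This contains [8, Theorem 2.2], where (c0) is absent and (c3) also requires the rows of $A_K$ to be linearly independent. Condition (c2) is printed there as "$K=\emptyset$", but the proof spells it out as $A_ix>b_i$ for all $i$, which is our (c2). Read literally, the printed version is false (Example 3.1).

*Proof.* Fix $x\in S(c,b)$ and a multiplier $\lambda$ as in the hypothesis. Given $(c^k,b^k)\to(c,b)$, it suffices to find $z^k\in S(c^k,b^k)$, for large $k$, with $z^k\to x$.

A constraint inactive at $x$ remains inactive, and so has multiplier zero, for all $(z,b')$ near $(x,b)$. We may therefore delete the inactive constraints, and then translate $x$ to the origin. Neither operation affects (c0)–(c4). Now

$$x=0,\qquad b=0,\qquad c=A^T\lambda,\qquad A=A_{K\cup J}.$$

From regularity we retain a vector $u$ with $Au>0$. From finiteness we retain that $0$ is isolated in $S(c,0)$. The feasible set is the cone $C=\{v:Av\ge0\}$, and for $v\in C$,

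$$c^Tv=\lambda_K^TA_Kv\ge0,\quad\text{with equality if and only if } A_Kv=0. \tag{3}$$

*Step 1: condition (c0) holds in every case.* Let $0\ne v\in C$ satisfy $A_Kv=0$ and $Dv=A^Tw$ for some $w$.

Under (c1), the origin minimizes $f$ on $C\cap U$ for some open set $U\ni0$. If $v^TDv\le0$, then $f(tv)=\frac12t^2v^TDv\le f(0)$ by (3). For small $t>0$ the point $tv$ thus also minimizes $f$ on $C\cap U$, so it is a KKT point. This contradicts the isolation of $0$.

Under (c2) or (c3), we have $Av=0$ and $\lambda>0$. For small $t>0$, the point $tv$ is then a KKT point with multiplier $\lambda+tw$. Hence no such $v$ exists.

Under (c4), $v=D^{-1}A^Tw$ with $w\neq0$, and $v^TDv=w^TAD^{-1}A^Tw>0$.

*Step 2: the origin is a strict local solution of a program with the same KKT points.* Let $P$ be the orthogonal projection onto $\ker A$, so that $\ker P=\operatorname{im}A^T$. Put

$$\Sigma=\{v\in C:\|v\|=1\},\qquad h(v)=c^Tv+\|PDv\|^2.$$

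By (3), $h\ge0$ on $\Sigma$. By (3) and (c0), $h$ has no zero on the compact set $\{v\in\Sigma:v^TDv\le0\}$, so it is bounded away from zero there. Hence, for all large $\rho>0$,

$$v^TDv+\rho h(v)>0\qquad(v\in\Sigma). \tag{4}$$

Fix such a $\rho$ for which

$$T:=E+\rho DP$$

is invertible. This is possible because $\det(E+\rho DP)$ is a polynomial in $\rho$ with value $1$ at $0$.

The matrix $TD=D+\rho DPD$ is symmetric, and $TA^T=A^T$. Therefore

$$Dz+c'=A^T\mu\iff TDz+Tc'=A^T\mu .$$

It follows that, for every $(c',b')$, the set $S(c',b')$ is also the KKT point set of

$$\text{Minimize}\quad g_{c'}(z):=\tfrac12z^TTDz+(Tc')^Tz\quad\text{subject to}\quad Az\ge b'. \tag{5}$$

Note that $Tc=TA^T\lambda=c$. Let $r=2/\rho$. For $v\in\Sigma$ and $0<t\le r$ we have $t\ge\rho t^2/2$, so (3) and (4) give

$$g_c(tv)=t\,c^Tv+\frac{t^2}2\big(v^TDv+\rho\|PDv\|^2\big)\ge\frac{t^2}2\big(v^TDv+\rho h(v)\big)>0. \tag{6}$$

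*Step 3: minimization over a ball.* Since $Au>0$ and $b^k\to0$, there are numbers $t_k\to0$ with $A(t_ku)\ge b^k$. For large $k$, the compact set $\{z:Az\ge b^k,\ \|z\|\le r\}$ contains $t_ku$. Let $z^k$ minimize $g_{c^k}$ on this set. Then

$$g_{c^k}(z^k)\le g_{c^k}(t_ku)\to0.$$

Every cluster point $z$ of $\{z^k\}$ therefore satisfies $z\in C$, $\|z\|\le r$ and $g_c(z)\le0$. By (6), $z=0$. Hence $z^k\to0$.

For large $k$ we thus have $\|z^k\|<r$, so $z^k$ is a local solution of (5) with parameters $(c^k,b^k)$. It is then a KKT point of (5), that is, $z^k\in S(c^k,b^k)$. ■

Several ingredients of this proof have classical sources. Up to a constant, $g_c$ equals $f+\frac\rho2\|P\nabla f\|^2$. Penalizing the stationarity residual is the idea behind the exact penalty functions of Di Pillo and Grippo [6]; see also [1]. Inequality (4) is the Finsler–Debreu argument [5] on a cone. The special role of the lineality space $\ker A$ is familiar from affine variational inequalities [2]. Case (c1) of Step 1 reproves a known fact about isolated local solutions (see [4, Sec. 2.5]), and Step 3 is the usual persistence argument for a strict local minimizer (compare [10]). Our contribution is the use of $T$ to bring all the cases under that one argument. We do not claim that (c0) is beyond the reach of the degree theory in [7].

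We next examine the fifth condition of [8]. For nonempty $K$ and $J$, set

$$M_K=\begin{bmatrix}D&-A_K^T\\A_K&0\end{bmatrix},\qquad S_J=[A_J\ \ 0]\,M_K^{-1}\,[A_J\ \ 0]^T,$$

the latter when $M_K$ is invertible. The condition is:

(c5) $K$ and $J$ are nonempty, $A_K$ has linearly independent rows, $v^TDv\neq0$ on $\ker A_K\setminus\{0\}$, and $S_J$ is positive definite.

Here $M_K$ is invertible. Indeed, $Dv=A_K^Tw$ and $A_Kv=0$ give $v^TDv=0$, hence $v=0$ and then $w=0$.

It is stated in [8], without a detailed proof, that (c5) can be added to (c1)–(c4). The authors report finding no example where (c5) holds and the other four fail. Part (ii) below shows that there is none. Part (i) gives a weaker sufficient condition that does cover further points (Example 3.3).

**Proposition 2.3.** *Let $(x,\lambda)$ satisfy (2), with $K$ and $J$ nonempty.*

(i) *If $M_K$ is invertible and $S_J$ is positive definite, then (c0) holds.*

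(ii) *If (c5) holds, then so does (c1).*

*Proof.* In both parts $M_K$ is invertible. Thus for each $y\in R^{|J|}$ the system

$$Dv-A_K^Tw=A_J^Ty,\qquad A_Kv=0$$

has a unique solution $(v,w)$, and

$$v^TDv=y^TA_Jv=y^TS_Jy. \tag{7}$$

Every vector $v$ tested in (c0) arises in this way from some $y\neq0$. This proves (i).

Under (c5), formula (7) shows that $v^TDv>0$ for some $v\in\ker A_K$. If the form were negative at some $v'\in\ker A_K$, then $v,v'$ would be linearly independent, and the form would vanish at a nonzero point of the segment joining them. So $D$ is positive definite on $\ker A_K$.

Delete the inactive constraints and translate $x$ to $0$, as before. By (3), $v^TDv>0$ at every $v\in\Sigma$ with $c^Tv=0$. The derivation of (4) and (6) therefore works with $P$ replaced by $0$. In that case $g_c=f$, and (6) shows that $x$ is a local solution. ■

## 3. Examples

The first example explains the correction of (c2).

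*Example 3.1.* Minimize $-\frac12x^2$ subject to $x\ge0$. The constraint is regular, and $S(0,0)=\{0\}$ with $\lambda=0$, so $K=\emptyset$. For $c'<0$, system (2) requires both $x\ge0$ and $\lambda=c'-x\ge0$. Hence $S(c',0)=\emptyset$, and "$K=\emptyset$" alone cannot serve as (c2).

The second shows what $T$ does at a saddle point.

*Example 3.2* (see [8, Example 3.3]). Minimize $\frac12x_1^2-\frac12x_2^2-x_1$ subject to $x_1\pm2x_2\ge0$ and $x_1\ge1$. The KKT point $(1,0)$ satisfies (c4) and is not a local solution. After the reduction at this point,

$$D=\operatorname{diag}(1,-1),\qquad c=0,\qquad A=(1\ \ 0),\qquad P=\operatorname{diag}(0,1).$$

With $\rho=2$ we get $T=\operatorname{diag}(1,-1)$ and $TD=E$. Program (5) is then the projection of a point onto a half-plane.

The last two examples show that (c0) covers more than (c1)–(c4), but is not necessary for lower semicontinuity.

*Example 3.3.* Minimize $x_1+\frac12x_2^2-\frac12x_3^2$ subject to $x_1\ge0$ and $x_2\ge0$. The only solution of (2) is $x=0$, $\lambda=(1,0)$. Since $K=\{1\}$, $J=\{2\}$ and $x$ is not a local solution, (c1)–(c5) all fail. However, $M_K$ is invertible and $S_J=1$, so (c0) holds. Theorem 2.2 gives lower semicontinuity at these data.

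*Example 3.4.* Minimize $\frac12(x_1^2+x_2^2)+x_3(x_1-x_2)$ subject to $x_1\ge0$ and $x_2\ge0$. With parameters $(c',b')$, the stationarity equations are

$$\lambda_1=x_1+x_3+c_1',\qquad \lambda_2=x_2-x_3+c_2',\qquad x_2=x_1+c_3'.$$

They imply $\lambda_1+\lambda_2=2x_1+s$, where $s=c_1'+c_2'+c_3'$. At $(c',b')=(0,0)$, complementarity gives $2x_1^2=0$, whence $\lambda=0$ and $S(0,0)=\{0\}$. Condition (c0) fails for $v=(0,0,1)$.

For general $(c',b')$, put

$$x_1=\max\{b_1',\ b_2'-c_3',\ -s/2\},\qquad x_2=x_1+c_3'.$$

If $2x_1+s=0$, take $\lambda=0$. Otherwise some constraint is active; give it the multiplier $2x_1+s>0$ and give the other the multiplier $0$. With $x_3=\lambda_1-x_1-c_1'$ we obtain a point of $S(c',b')$ that tends to $0$ as $(c',b')\to(0,0)$. Hence $S(\cdot)$ is l.s.c. at $(0,0)$.
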